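# Riemannian Laplace Approximation at Infinite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian Laplace approximation draws a Gaussian velocity at the posterior mode and follows a geodesic. Its guarantees concern a fixed number of parameters, although a main application is overparameterized neural networks. We determine its infinite-width limit for smooth fully connected regression networks of any depth. With the Fisher metric, the predictions converge to a Gaussian process defined by a linear Volterra equation, which we solve in closed form for homogeneous networks. For nonpolynomial activations and a prior centred at a random initialization, the method has the correct small-noise error bars on the training inputs and retains uncertainty elsewhere. Its limit is nevertheless not the posterior in general. The Euclidean approximation keeps a training error of order one however small the noise is, and the approximation with the Monge metric collapses to a point prediction.

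## 1 INTRODUCTION

Bergamin et al. (2023) made the Laplace approximation more flexible by moving its samples along geodesics of the Monge metric. Yu et al. (2024) showed that this metric is biased. They proposed the Fisher metric instead, and established exactness for transformed Gaussians and in infinite-data limits. On a network with ten hidden units, their method closely matched MCMC. For large networks they still recommended the Monge metric, on grounds of cost. David (2026a,b) has since exhibited errors of the Fisher method in explicit regression models and very small networks, and left larger networks open. This suggests a question: *what do these approximations converge to when the network grows instead of the data set?*

The answer is known for several other methods. The exact posterior converges to a Gaussian process (GP) posterior (Hron et al., 2020). Linearized Laplace gives GP regression with the neural tangent kernel (Khan et al., 2019; Antorán, 2024). Deep ensembles give a third GP (Lee et al., 2019), and mean-field variational inference can revert to the prior (Coker et al., 2022). To our knowledge, no limit is known for any Riemannian Laplace approximation. The usual linearization at a fixed point does not apply. With $D$ parameters the geodesic has length about $\sqrt D$, and the tangent features change by order one along it.

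We show that the Fisher geodesic stays at bounded distance from a random straight line, and we linearize around the moving point. The result is an integral equation whose kernel compares tangent features at two different times. The closest earlier idea is that of Avidan et al. (2023), who obtained a two-time kernel and integral equations for Langevin training by a path-integral calculation. Our dynamics are second order and conservative, and we prove a finite-width error bound that is uniform as the noise vanishes. A separate argument shows that the predictive spread under the Monge metric is at most $D^{-1/4+o(1)}$.

## 2 PRELIMINARIES

### 2.1 Networks and posterior

Fix a depth $L\ge2$ and a bias scale $\beta\ge0$. The network of width $m$ is
$$u^0=(x,\beta),\qquad h^l=W^lu^{l-1},\qquad u^l=\big(m^{-1/2}\phi(h^l),\beta\big),\qquad f_\theta(x)=h^L\in\mathbb R,$$
where $h^l\in\mathbb R^m$ for $l<L$ and $\theta=(W^1,\dots,W^L)\in\mathbb R^D$. The activation $\phi$ is smooth, and it and each of its derivatives grow at most polynomially. This includes tanh, softplus and GELU.

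We observe $y\sim\mathcal N(f_\theta(X),\sigma^2I)$ at fixed inputs $X=(x_1,\dots,x_N)$. Predictions are considered on a fixed finite set containing $X$. The prior is $\mathcal N(\mu,I)$, with $\mu=\tau\theta_0$ and $\theta_0\sim\mathcal N(0,I)$. Thus $\tau=0$ gives the zero-mean prior, and $\tau>0$ anchors the prior at a random initialization (cf. Pearce et al., 2020). The MAP estimate $\hat\theta$ is a global minimizer, chosen measurably in $\theta_0$, of
$$U(\theta)=\tfrac12|\theta-\mu|^2+\tfrac1{2\sigma^2}|f_\theta(X)-y|^2 .$$

As in Erdős et al. (2013), we write $A\prec B$ or $A=O_\prec(B)$ if, for all $\eta,k>0$, we have $P(|A|>m^\eta B)\le m^{-k}$ for large $m$.

### 2.2 Laplace approximations

Let $J(\theta)$ be the $N\times D$ Jacobian of $f_\theta(X)$, and let $\hat J=J(\hat\theta)$. The Fisher metric is $G=I+\sigma^{-2}J^\top J$. As in the network experiments of Yu et al. (2024), all methods draw $v\sim\mathcal N(0,G(\hat\theta)^{-1})$. We use the standard representation
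$$v=z+\hat J^\top\hat b,\qquad \hat b=(\sigma^2I+\hat J\hat J^\top)^{-1}(\sigma\varepsilon-\hat Jz),\tag{1}$$
with independent standard Gaussians $z\in\mathbb R^D$ and $\varepsilon\in\mathbb R^N$.

Each method returns $\gamma(1)$, where $\gamma$ is the geodesic with $\gamma(0)=\hat\theta$ and $\gamma'(0)=v$. The metric is $I$ for *ELA*, $G$ for *RLA-F*, and the Monge metric $I+\nabla U\nabla U^\top$ for *RLA-B*. Different draws $j=1,2,\dots$ share $\theta_0$ and use independent $(z_j,\varepsilon_j)$.

### 2.3 Two-time kernels

An index $p=(j,t,x)$ refers to the network with weights $\mu+tz_j$ at input $x$, for $t\in[0,1]$. For $p'=(j',s,x')$, put $r(p,p')=\tau^2+ts\,\mathbf 1\{j=j'\}$. Define $S^1=K^1=x\cdot x'+\beta^2$ and
$$S^{l+1}=\beta^2+\mathbb E\,\phi(h_p)\phi(h_{p'}),\qquad K^{l+1}=S^{l+1}+rK^l\,\mathbb E\,\phi'(h_p)\phi'(h_{p'}),\tag{2}$$
where $h$ is the centred GP with covariance $rS^l$.

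Let $g$ be the centred GP with covariance $\Sigma=rS^L$. Within one draw we omit $j$ and write $g(t,x)$ and $K_{t,s}(x,x')=K^L(p,p')$. At $t=s$ this is the neural tangent kernel of Jacot et al. (2018). The kernels are smooth in time (Section 7.1), so $g$ has smooth paths.

## 3 FISHER METRIC AT INFINITE WIDTH

### 3.1 Principle and limit equation

The Fisher metric is induced by the embedding $\theta\mapsto(\theta,f_\theta(X)/\sigma)$. A geodesic has acceleration normal to the image, so for some $\hat\lambda(t)\in\mathbb R^N$,
$$\gamma''=J(\gamma)^\top\hat\lambda,\qquad \big(f_\gamma(X)\big)''=-\sigma^2\hat\lambda .\tag{3}$$
A force applied at time $s$ displaces the weights at time $t$ by $(t-s)J(\gamma(s))^\top\hat\lambda(s)$. The network responds through its gradient at time $t$. This leads to the following equations for $a,b\in\mathbb R^N$ and $\lambda\in C([0,1];\mathbb R^N)$:
$$F(t,x)=g(t,x)+K_{t,0}(x,X)(a+tb)+\int_0^t(t-s)K_{t,s}(x,X)\lambda(s)\,ds,\tag{4}$$
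$$F(t,X)=y+t\sigma\varepsilon-\sigma^2\Big(a+tb+\int_0^t(t-s)\lambda(s)\,ds\Big).\tag{5}$$

The noise level may be any bounded sequence $\sigma=\sigma_m>0$ such that, for some $c>0$,
$$\sigma^2I+K_{t,t}(X,X)\succeq cI\qquad\text{for all }m\text{ and }t\in[0,1].\tag{A}$$
This is automatic for fixed $\sigma$. Under (A), equations (4)–(5) have a unique solution, which is linear in $(g,\varepsilon,y)$. All proofs are in the Supplement.

**Theorem 1.** *Assume (A). Let $F_m$ solve (4)–(5) with $g$ replaced by $g_m(t,x)=f_{\mu+tz}(x)$. The Fisher geodesic satisfies*
$$\sup_{t\le1}|\gamma(t)-\mu-tz|=O_P(1),\qquad \sup_{t\le1}|f_{\gamma(t)}(x)-F_m(t,x)|\prec m^{-1/2}.$$
*If $\sigma_m\to\sigma\ge0$, the predictions of any finite number of RLA-F draws converge jointly in law to the Gaussian family $F_j(1,\cdot)$ given by (4)–(5). The ELA predictions converge in the same sense to $g(1,x)+K_{1,0}(x,X)(a+b)$.*

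Thus the integral in (4) is the entire effect of the geometry. For fixed $\sigma$, the theorem also holds with the Hausdorff MAP of Yu et al. (2024).

In practice $\theta_0$ is drawn only once. Convergence of conditionally i.i.d. sequences is equivalent to convergence in distribution of their conditional laws (Aldous, 1985, Section 7). An exchangeable Gaussian sequence is a common Gaussian term plus i.i.d. ones. Hence the predictive law *given* $\theta_0$ converges to a Gaussian with a possibly random mean and the deterministic variance
$$V_F(x)=\tfrac12\operatorname{Var}\big(F_1(1,x)-F_2(1,x)\big).$$
We define $V_E$ for ELA in the same way.

### 3.2 Uncertainty at and away from the data

**Theorem 2.** *Let $\tau>0$, let $\phi$ not be a polynomial, and let $x_*$ be a new input. Suppose the vectors $(x_1,\beta),\dots,(x_N,\beta),(x_*,\beta)$ are pairwise linearly independent. Then (A) holds for every sequence $\sigma_m\in(0,1]$, and RLA-F satisfies*
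$$f_{\gamma(1)}(X)=y+\sigma_m\varepsilon+O_P(\sigma_m^2).\tag{6}$$
*Moreover, there are $c,C>0$ such that, for all $\sigma\in[0,1]$ and all $n$,*
$$c\le V_F(x_*)\le C,\qquad V_E(x_n)\ge c .$$

The leading term in (6) is the correct one: under any prior that gives $f(X)$ a bounded, continuous, positive density, the posterior law of $(f(X)-y)/\sigma$ tends to $\mathcal N(0,I)$. In contrast, ELA cannot fit even noiseless data. This quantifies the underfitting studied by Roy et al. (2024).

David (2026a) obtains an $O(\sigma^2)$ drift of the training predictions for a fixed model and a fixed tangent velocity. The point of (6) is that its remainder does not grow with $D$. Conservation of speed alone only bounds the drift by about $\sigma\sqrt D$.

### 3.3 Comparison with the posterior

Given $\theta_0$, the prior converges to a GP whose mean is centred in $\theta_0$ and whose covariance is
$$\Gamma(x,x')=\Sigma\big((1,1,x),(1,1,x')\big)-\Sigma\big((1,1,x),(2,1,x')\big).$$
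For fixed $\sigma>0$ the likelihood is bounded, continuous and positive, so the posterior converges to the corresponding GP posterior. Its expected mean is
$$M_\Pi(x)=\Gamma(x,X)\big(\Gamma(X,X)+\sigma^2I\big)^{-1}y.$$
If RLA-F were exact at infinite width, this would equal $M_F(x)=\mathbb EF(1,x)$.

**Theorem 3.** *Fix $\sigma>0$.*

*(i) If $\tau=0$, then $F$ depends on the labels only through $\sum_ny_n$.*

*(ii) Let $\tau\ge0$, $\beta=0$ and $\phi(0)=0\ne\phi'(0)$. For one observation $(x,y)$ with $y\neq0$,*
$$\lim_{x\to0}\frac{M_F(x)}{M_\Pi(x)}=\frac{L\tau^{2L-2}}{(1+\tau^2)^L-\tau^{2L}}<1 .$$

Part (i) reflects the degeneracy of the MAP under a zero-mean prior, which the geodesic does not repair. Part (ii) shows that anchoring does not restore exactness. It covers tanh networks of every depth, and for $\tau=1$ the ratio is $L/(2^L-1)$.

**Example.** The gap need not vanish with the noise. Take $L=2$, $\phi(u)=u$, $\beta=1$ and one observation at $x=1$. Then $K_{t,0}(x,x')=1+2\tau^2(xx'+1)$ does not depend on $t$, so $\mathbb Eb=\mathbb E\lambda=0$. Also $\Gamma(x,x')=1+(1+2\tau^2)(xx'+1)$. Therefore
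$$M_F(-1)=\frac{y}{\sigma^2+1+4\tau^2},\qquad M_\Pi(-1)=\frac{y}{\sigma^2+3+4\tau^2}.$$

### 3.4 Homogeneous networks

For homogeneous networks the equation can be solved explicitly.

**Theorem 4.** *Let $\tau=\beta=0$, $\sigma>0$ and $\phi(u)=u^q$ for an integer $q\ge1$. Put $\nu=q+\dots+q^{L-1}$, $K=K_{1,1}$ and $g=g(1,\cdot)$. If $K(X,X)$ is invertible, then*
$$F(1,x)=g(x)-K(x,X)K(X,X)^{-1}\Big[I-H\big(\sigma^{-2}K(X,X)\big)\Big]g(X),$$
*where*
$$H(k)=\mathbb E\,(1+kB)^{-1/2},\qquad B\sim\mathrm{Beta}\big(\tfrac{\nu+1}{2\nu},\tfrac12\big).$$

As $\sigma\to0$, this tends to $g(x)-K(x,X)K(X,X)^{-1}g(X)$. That is exactly the fluctuation of an infinitely wide deep ensemble trained by gradient descent (Lee et al., 2019). Geodesics from a single point therefore reproduce the covariance of independently trained networks, though not their mean. This covariance dominates that of the noiseless posterior (He et al., 2020).

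For $\nu=1$ we have $H(k)=\arctan(\sqrt k)/\sqrt k$. At a single unit training input, $K=2$ and $\operatorname{Var}g=1$, so the variance is asymptotically $\pi^2\sigma^2/8$ instead of $\sigma^2$.

## 4 MONGE METRIC AT INFINITE WIDTH

Yu et al. (2024) showed that RLA-B becomes narrower with the dimension on isotropic Gaussian targets. For wide networks it loses all predictive uncertainty.

**Theorem 5.** *For fixed $\sigma>0$, every $\tau\ge0$ and every input $x$, RLA-B satisfies*
$$|f_{\gamma(1)}(x)-f_{\hat\theta}(x)|\prec D^{-1/4}.$$

The geodesic has length about $\sqrt D$ on the graph of $U$, and it spends almost all of it climbing the quadratic prior term. The weights therefore move a distance of order $D^{1/4}$. This alone does not prove the theorem, because a displacement of order one along $\nabla f$ would already change the prediction. The proof uses an energy estimate to rule out such a displacement.

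## 5 DISCUSSION AND CONCLUSIONS

**Main observation.** In the setting of Theorem 2, the three methods separate at infinite width. ELA loses the fit, RLA-B loses the uncertainty, and RLA-F keeps both. The RLA-F limit is Gaussian but is in general not the posterior.

**Scope.** We treat fixed data sets, Gaussian noise, smooth activations and tangent-kernel scaling, and report no experiments. The logarithmic-map variant of Yu et al. (2024) is not covered. Neither is ReLU, although its kernels have the product form used for Theorem 4, with $\nu=L-1$.

**Recommendations.** In this regime the unscaled Monge metric is unsuitable for uncertainty quantification. The Fisher metric is affordable when $N\ll D$, since (3) requires only an $N\times N$ solve at each step.

# Supplementary Materials

## 6 CONTENTS

Section 7.1 gives three auxiliary lemmas, and Sections 7.2–7.6 prove Theorems 1–5. Throughout, $|\cdot|$ is the Euclidean or operator norm, $\odot$ is the entrywise product, and $C^k$ norms refer to the time variables. The relation $\prec$ is preserved by sums, products, and maxima of polynomially many uniformly controlled terms. Note that $m\le D=O(m^2)$.

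## 7 PROOFS

### 7.1 Auxiliary lemmas

For $l\ge2$, let $M^l$ be $m^{-1/2}W^l$ with its last column removed.

**Lemma 1.** *Along the lines $\mu+tz_j$, for every $k$,*
$$\max_i\|h^l_i\|_{C^k}+\|u^{l-1}\|_{C^k}+\|\nabla_\theta h^l\|_{C^k}\prec1 .$$
*The kernels $S^l_m=u^{l-1}(p)\cdot u^{l-1}(p')$ and $K_m=\nabla f(p)\cdot\nabla f(p')$ satisfy*
$$\|S^L_m-S^L\|_{C^k}+\|K_m-K^L\|_{C^k}\prec m^{-1/2}.$$

*Proof.* Given the earlier layers, the $k$th time derivative of $h^l_i$ is centred Gaussian with standard deviation at most $C_k\|u^{l-1}\|_{C^k}$. The inequality $\sup|\psi|\le\int_0^1(|\psi|+|\psi'|)$ then bounds every conditional moment norm of $\|h_i^l\|_{C^k}$ by a multiple of $\|u^{l-1}\|_{C^{k+1}}$. Induction on $l$, for all $k$ at once, gives the bounds on $h^l$ and $u^l$.

The usual Gaussian matrix bound gives $\|M^l\|_{C^k}\prec1$. The gradient bound follows from
$$\nabla h^l[\xi]=\xi^lu^{l-1}+M^l\big(\phi'(h^{l-1})\odot\nabla h^{l-1}[\xi]\big),\tag{7}$$
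where $\xi^l$ is the $l$th block of $\xi$ and the last term is absent for $l=1$.

Write $E_\psi(A)=\mathbb E\psi(\mathcal N(0,A))$. For positive semidefinite $A,B$, Gaussian interpolation gives
$$E_\psi(B)-E_\psi(A)=\tfrac12\sum_{i,j}(B-A)_{ij}\int_0^1E_{\partial_i\partial_j\psi}\big(A+\alpha(B-A)\big)\,d\alpha .$$
So the expectations in (2) are locally Lipschitz in the covariance, even where it is singular. Iterating the formula shows that they are smooth along smooth families of covariances.

Fix $p,p'$ and let $\Theta^l=\nabla h^l(p)\nabla h^l(p')^\top$. We show by induction that $S_m^l-S^l$ and all the differences $\Theta^l_{ii}-K^l$ are $O_\prec(m^{-1/2})$. They vanish for $l=1$.

Given the earlier layers, the pairs $(h^l_i(p),h_i^l(p'))$ are i.i.d. Gaussian with covariance given by $rS^l_m$. By Rosenthal's inequality and the Lipschitz property, their empirical averages of $\phi\phi$ and $\phi'\phi'$ are within $O_\prec(m^{-1/2})$ of the expectations in (2). This handles $S_m^{l+1}$. By (7),
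$$\Theta^{l+1}=S_m^{l+1}I+M^{l+1}(p)\,Q\,M^{l+1}(p')^\top,\qquad Q=\operatorname{diag}\phi'(h^l(p))\;\Theta^l\operatorname{diag}\phi'(h^l(p')).$$
The matrix $Q$ is independent of layer $l+1$, and $|Q|\prec1$. Each diagonal entry of the second term is thus a Gaussian quadratic form with conditional mean $r\operatorname{tr}Q/m$. Its fluctuation is $O_\prec(\|Q\|_F/m)=O_\prec(m^{-1/2})$. Finally, $\operatorname{tr}Q/m=K^l\,\mathbb E\phi'\phi'+O_\prec(m^{-1/2})$, which completes the induction.

These bounds are uniform in $(t,s)$. A grid of mesh $1/m$ and the $C^1$ bounds extend them to the supremum norm. The interpolation inequality $\|\psi\|_{C^k}\le C\|\psi\|_\infty^{1-k/n}\|\psi\|_{C^n}^{k/n}$, with $n$ arbitrarily large, extends them to $C^k$. ∎

Put $\Phi(t,\delta)=f_{\mu+tz+\delta}(x)$. The next lemma extends the Hessian estimate of Liu et al. (2020) by allowing derivatives along $z$, a vector of length about $\sqrt D$.

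**Lemma 2.** *There is a constant $C$ such that, for $1\le R\le m$,*
$$\sup_{|\delta|\le R}\|\nabla^2_\delta\Phi(\cdot,\delta)\|_{C^2}\prec R^Cm^{-1/2}.$$

*Proof.* In this proof every norm includes the maximum over $t$ and over time derivatives of order at most two. Product inequalities remain valid up to constants. We write $A\lesssim B$ if $A\prec R^CB$ simultaneously for all $|\delta|\le R$ and $|\xi|\le1$. The subscripts $\delta$ and $0$ denote evaluation at $\mu+tz+\delta$ and $\mu+tz$, and $\Delta$ denotes the difference.

*Forward pass.* We have $\Delta h^l=\delta^lu_\delta^{l-1}+M_0^l\,\Delta\phi(h^{l-1})$, and
$$\Delta\psi(h)=\Delta h\odot\int_0^1\psi'(h_0+\alpha\Delta h)\,d\alpha\qquad\text{for }\psi=\phi,\phi'.$$
Induction on $l$, using Lemma 1 and (7), gives
$$|\Delta h^l|+|h^l_\delta|_\infty+|\Delta\phi(h^l)|+|\Delta\phi'(h^l)|+|u^l_\delta|+|\nabla h^l_\delta[\xi]|\lesssim1 .$$

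*Backward pass.* Let $e^L=1$, $c^l=(M^{l+1})^\top e^{l+1}$ and $e^l=\phi'(h^l)\odot c^l$, so that $e^l=\partial f/\partial h^l$. Then $|e^l_\delta|\lesssim1$.

We can write $c^l_0=P(t)M_0^L(t)^\top$, where the matrix $P$ is independent of the last layer and $\|P\|_{C^k}\prec1$ for all $k$. The conditional Gaussian argument of Lemma 1 gives $|c_0^l|_\infty\prec m^{-1/2}$. Next,
$$\Delta c^l=(\Delta M^{l+1})^\top e_\delta^{l+1}+(M_0^{l+1})^\top\Delta e^{l+1},\qquad \Delta e^l=\phi'(h_\delta^l)\odot\Delta c^l+\Delta\phi'(h^l)\odot c_0^l,$$
and $|\Delta M^{l+1}|\le Rm^{-1/2}$. Downward induction gives $|\Delta c^l|+|\Delta e^l|\lesssim m^{-1/2}$. In particular, $|c^l_\delta|_\infty\lesssim m^{-1/2}$.

*Hessian.* Let $\tilde\xi^l$ be $\xi^l$ without its last column. Differentiating (7) and summing over layers gives
$$\nabla^2f[\xi,\xi]=\sum_{l<L}\Big\{\sum_ic^l_i\,\phi''(h^l_i)\big(\nabla h_i^l[\xi]\big)^2+\frac2{\sqrt m}(e^{l+1})^\top\tilde\xi^{l+1}\big(\phi'(h^l)\odot\nabla h^l[\xi]\big)\Big\}.$$
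Both terms in braces are $\lesssim m^{-1/2}$. ∎

For a matrix kernel $k$ and $\Lambda=(a,b,\lambda)$, define
$$\mathcal V_k\Lambda(t)=k_{t,0}(a+tb)+\int_0^t(t-s)k_{t,s}\lambda(s)\,ds,\qquad \|\Lambda\|=|a|+|b|+\sup|\lambda| .$$

**Lemma 3.** *On any interval $[0,T]\subset[0,1]$, we have $\|\mathcal V_k\Lambda\|_{C^2}\le C\|k\|_{C^2}\|\Lambda\|$. If $k_{t,t}\succeq cI$, then $\mathcal V_k$ is a bijection onto $C^2$, and the norm of its inverse is bounded in terms of $c$ and $\|k\|_{C^2}$ only.*

*Proof.* The equation $\mathcal V_k\Lambda=\psi$ is equivalent to $k_{0,0}a=\psi(0)$, $\;k_{0,0}b+(\partial_tk)_{0,0}a=\psi'(0)$ and
$$k_{t,t}\lambda(t)+\int_0^t\partial_t^2\big[(t-s)k_{t,s}\big]\lambda(s)\,ds+\partial_t^2\big[k_{t,0}(a+tb)\big]=\psi''(t).$$
This gives the first bound. The last equation is a Volterra equation of the second kind, so Picard iteration and Gronwall's inequality give the rest. ∎

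With $k=\sigma^2I+K(X,X)$, equations (4)–(5) read
$$\mathcal V_k\Lambda=y+t\sigma\varepsilon-g(t,X).\tag{8}$$
Under (A), the solution operator is therefore uniformly bounded and norm-continuous in $\sigma$.

### 7.2 Theorem 1

Fix a small $\eta>0$ and put $R=m^\eta$. Call a quantity *small* if it is $O_\prec(R^Cm^{-1/2})$ with $C$ independent of $\eta$. Write $J_t=J(\mu+tz)$.

*The starting point.* By Lemmas 1 and 2,
$$\Xi(a)=f_{\mu+J_0^\top a}(X)-g_m(0,X)-K_{0,0}(X,X)a$$
is small on $|a|\le R$. Hence $a\mapsto k_{0,0}^{-1}(y-g_m(0,X)-\Xi(a))$ maps this ball into itself. By Brouwer's theorem it has a fixed point, which satisfies $|a|\prec1$ and $f_{\mu+J_0^\top a}(X)=y-\sigma^2a$. Therefore
$$\tfrac12|\hat\theta-\mu|^2\le U(\hat\theta)\le\tfrac12|J_0^\top a|^2+\tfrac12\sigma^2|a|^2\prec1 .$$
It follows that $\hat J-J_0$ is small and $\sigma^2I+\hat J\hat J^\top\succeq cI/2$.

Put $\hat a=\sigma^{-2}(y-f_{\hat\theta}(X))$. Stationarity gives $\hat\theta-\mu=\hat J^\top\hat a$, so
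$$(\sigma^2I+\hat J\hat J^\top)\hat a=y-f_{\hat\theta}(X)+\hat J(\hat\theta-\mu).$$
Thus $|\hat a|\prec1$. Since $\hat J$ is independent of $z$, (1) gives $|\hat b|\prec1$. It also gives $\hat Jv=\sigma\varepsilon-\sigma^2\hat b$.

*Exact equations.* Let $\delta(t)=\gamma(t)-\mu-tz$ and $\hat\Lambda=(\hat a,\hat b,\hat\lambda)$. The geodesic exists for all times because $G\succeq I$. Integrating (3) twice,
$$\delta(t)=\hat J^\top(\hat a+t\hat b)+\int_0^t(t-s)J(\gamma(s))^\top\hat\lambda(s)\,ds,\tag{9}$$
$$f_{\gamma(t)}(X)=y+t\sigma\varepsilon-\sigma^2\,\mathcal V_I\hat\Lambda(t).\tag{10}$$

*Linearization along the line.* Let $T\le1$ be the largest time such that $|\delta|+|\delta'|\le R$ on $[0,T]$. Put
$$E(t,\delta)=\Phi(t,\delta)-\Phi(t,0)-\nabla\Phi(t,0)\cdot\delta .$$
By Lemma 2 and Taylor's formula, $E$ and its derivatives of order at most two in $(t,\delta)$ are small for $|\delta|\le R$. In particular, on $[0,T]$ the difference $J(\gamma(t))-J_t$ is small, and $\sigma^2I+JJ^\top\succeq cI/2$ at $\gamma(t)$. With $\Phi$ evaluated on $X$, equation (3) gives
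$$(\sigma^2I+JJ^\top)\hat\lambda=-\big(\partial_t^2\Phi+2\,\partial_t\nabla\Phi\cdot\delta'+\nabla^2\Phi[\delta',\delta']\big).$$
Hence $|\hat\lambda|+|\delta''|\prec R^C$, and $t\mapsto E(t,\delta(t))$ is small in $C^2[0,T]$.

Replacing $\hat J$ by $J_0$ and $J(\gamma(s))$ by $J_s$ changes (9) by a term that is small in $C^2[0,T]$. Multiply the result by $\nabla\Phi(t,0)$, and replace $K_m$ by $K$ using Lemmas 1 and 3. For every input $x$ we obtain
$$f_{\gamma(t)}(x)=g_m(t,x)+\mathcal V_{K(x,X)}\hat\Lambda(t)+\big(\text{small in }C^2[0,T]\big).\tag{11}$$

*Closing the estimate.* By (10) and (11), $\hat\Lambda$ solves (8), with $g_m$ in place of $g$, up to a small error. Let $\Lambda_m$ be the exact solution. By Lemma 3, $\|\hat\Lambda-\Lambda_m\|$ is small on $[0,T]$, and
$$\|\Lambda_m\|\le C\big(1+|\varepsilon|+\|g_m\|_{C^2}\big)\prec1.\tag{12}$$
Now (9) gives $|\delta|+|\delta'|\prec1$ on $[0,T]$, which is strictly below $R$. Hence $T=1$ outside an event of superpolynomially small probability. Since $\eta$ was arbitrary, (11) gives the stated error bound.

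Given the hidden layers, $g_m$ is exactly a centred GP with covariance $rS_m^L$, jointly over the draws. This covariance converges to $\Sigma$ in every $C^k$. Thus $\|g_m\|_{C^2}=O_P(1)$, and (12) gives
$$\|\hat\Lambda\|=O_P(1).\tag{13}$$
Also $\sup_t|J_t|=O_P(1)$, because $J_tJ_t^\top$ converges uniformly. So (9) gives $\sup|\delta|=O_P(1)$.

*Convergence in law.* The variable $F_m(1,x)$ is a deterministic affine functional of $(g_m,\varepsilon)$, bounded on $C^2\times\mathbb R^N$ and norm-continuous in $\sigma$. These variables are therefore jointly Gaussian given the hidden layers. Their conditional means converge, and their conditional covariances converge because $rS^L_m\to\Sigma$ in $C^4$. This proves the limit for RLA-F.

The ELA sample is $\mu+z+\hat J^\top(\hat a+\hat b)$. The same linearization at $t=1$ proves its limit. ∎

The Hausdorff MAP minimizes $U+\frac12\log\det(I+\sigma^{-2}JJ^\top)$. For fixed $\sigma$, the added term is nonnegative and the objective is $O_\prec(1)$ at $\mu$, so again $|\hat\theta-\mu|\prec1$. By Lemma 2, the gradient of the added term at $\hat\theta$ is small. This adds a small constant to (9), and the proof is otherwise unchanged.

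### 7.3 Theorem 2

Consider indices $p=(t,x)$ of one draw, and put $\zeta_p=(\tau(x,\beta),\,t(x,\beta))$. For a set $Q$ of indices, let $d_l(p,Q)$ be the conditional variance at $p$, given the values on $Q$, of a centred GP with covariance $S^l$.

*Claim.* If $\zeta_p\neq0$ and the vectors $\zeta_{p'}$, $p'\in Q$, lie in finitely many subspaces that do not contain $\zeta_p$, then $d_L(p,Q)>0$.

By (2), $d_{l+1}(p,Q)$ is at least the squared $L^2$ distance from $\phi(h_p)$ to the closed span of $\{\phi(h_{p'}):p'\in Q\}$.

For $l=1$ we can take $h_p=\omega\cdot\zeta_p$ with $\omega$ standard Gaussian. For each subspace, choose a vector $e_i$ orthogonal to it with $e_i\cdot\zeta_p\ne0$. The operator $\prod_i(e_i\cdot\nabla_\omega)$ annihilates every $\phi(h_{p'})$, and hence annihilates their closed span in the sense of distributions. It does not annihilate $\phi(h_p)$, because $\phi$ is not a polynomial. So $d_2>0$.

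For $l\ge2$, write $h=\tau B+tB'$ with independent GPs $B,B'$ of covariance $S^l$. The conditional variance of $h_p$ given $h|_Q$ is at least $(\tau^2+t^2)d_l>0$. Since $\phi$ is continuous and nonconstant, $\phi(h_p)$ is not a function of $h|_Q$. So $d_{l+1}>0$, which proves the claim.

Apply the claim to $p=(t,x_n)$ and $Q=\{(t,x_i):i\ne n\}$, using lines as the subspaces. It shows that $S^L_{t,t}(X,X)$ is positive definite. By (2) and the Schur product theorem, $K^L\succeq S^L$. Continuity in $t$ now gives (A) uniformly down to $\sigma=0$. Equation (6) follows from (10) and (13). The upper bound on $V_F$ follows from Lemma 3.

For the lower bounds, write $g(p)=\tau B_0(p)+tB_j(p)$ for $p=(j,t,x)$, with independent GPs $B_0,B_1,\dots$ of covariance $S^L$.

For RLA-F, the difference of the first two draws at $x_*$ is $B_1(1,1,x_*)$ plus a function of $B_0,B_2,\varepsilon_1,\varepsilon_2$ and $B_1(1,\cdot,X)$. Therefore
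$$2V_F(x_*)\ge d_L\big((1,x_*),\,[0,1]\times X\big).$$
The claim applies with one plane for each $x_n$.

For ELA, $(a,b)$ depends on $g$ only through $g(0,X)$ and $\partial_tg(0,X)$, and these involve $B_1$ only at time zero. Therefore
$$2V_E(x_n)\ge d_L\big((1,x_n),\,\{0\}\times X\big).$$
The claim applies with the subspace on which the second component vanishes. Neither lower bound depends on $\sigma$. ∎

### 7.4 Theorem 3

(i) If $\tau=s=0$, then $r=0$ and $h_{p'}=0$. By (2), $K_{t,0}(x,x')=\beta^2+\phi(0)\mathbb E\phi(h_p)$ does not depend on $x'$. So $a$ enters (4), and the equations for $b$ and $\lambda$ in Lemma 3, only through $\sum_na_n$. Summing the equations for $a$ gives
$$\big(\sigma^2+N\beta^2+N\phi(0)^2\big)\sum_na_n=\sum_n\big(y_n-g(0,x_n)\big),$$
which proves the assertion.

(ii) Put $\xi=|x|^2$. At the input pair $(x,x)$, the kernels are smooth in $(t,s,\xi)$ and vanish at $\xi=0$. Gaussian interpolation and induction in (2) give
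$$S^l=\big(\phi'(0)^2r\big)^{l-1}\xi+O(\xi^2),\qquad K^l=lS^l+O(\xi^2).$$
By linearity, $M_F$ is obtained by setting $g=0$ and $\varepsilon=0$ in (8). Since $\|K\|_{C^2}=O(\xi)$, the solution is $\Lambda=(y/\sigma^2,0,0)+O(\xi)$. With $\alpha=\phi'(0)^{2L-2}y/\sigma^2$, we obtain
$$M_F(x)=\alpha L\tau^{2L-2}\xi+O(\xi^2),\qquad M_\Pi(x)=\alpha\big((1+\tau^2)^L-\tau^{2L}\big)\xi+O(\xi^2).$$
The limiting ratio is below one by the binomial theorem, since $L\ge2$. ∎

### 7.5 Theorem 4

The network is homogeneous of degree $\nu+1$ in $\theta$. Hence $g(t,x)=t^{\nu+1}g(x)$ and $K_{t,s}=(ts)^\nu K$. Put
$$c(t)=\int_0^t(t-s)s^\nu\lambda(s)\,ds,\qquad w(t)=t\,g(X)+K(X,X)c(t).$$
By (4), $F(t,X)=t^\nu w(t)$. By (5), $\partial_t^2F(t,X)=-\sigma^2\lambda$. Therefore
$$w''+\sigma^{-2}K(X,X)\,t^\nu(t^\nu w)''=0,\qquad w(0)=0,\quad w'(0)=g(X).$$
On an eigenspace of $\sigma^{-2}K(X,X)$ with eigenvalue $k$, a series $\sum_j\alpha_jt^{1+2\nu j}$ solves this equation when
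$$\frac{\alpha_{j+1}}{\alpha_j}=-k\,\frac{(j+\frac12)(j+\frac{\nu+1}{2\nu})}{(j+1+\frac1{2\nu})(j+1)} .$$
The solution with unit initial slope is thus
$$t\;{}_2F_1\big(\tfrac12,\tfrac{\nu+1}{2\nu};1+\tfrac1{2\nu};-kt^{2\nu}\big)=t\,H(kt^{2\nu}),$$
by Euler's integral. The leading coefficient $1+kt^{2\nu}$ of the equation never vanishes, so the identity extends analytically to all $t\ge0$. Substituting $c(1)=K(X,X)^{-1}(w(1)-g(X))$ into $F(1,x)=g(x)+K(x,X)c(1)$ finishes the proof. ∎

### 7.6 Theorem 5

*Coordinates.* The Monge geodesic satisfies
$$\gamma''=-\kappa\nabla U(\gamma),\qquad \kappa=\frac{\nabla^2U[\gamma',\gamma']}{1+|\nabla U|^2}.$$
Let $\rho''=-\kappa\rho$ with $\rho(0)=0$ and $\rho'(0)=1$, and define $w$ by $\gamma=\hat\theta+\rho\,(z+w)$. Then $w$ is smooth at zero. We have $w(0)=\hat J^\top\hat b=O_\prec(1)$, and $w'(0)=0$ because $\gamma''(0)=0$ and $\rho''(0)=0$.

While $\rho'>0$, we use $s=|z|\rho$ as the variable and denote $d/ds$ by a dot. Let $T\le1$ be the largest time such that, on $[0,T)$,
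$$\rho'>0,\qquad \rho\le2D^{-1/4},\qquad |w|+(1+s)|\dot w|\le m^{1/8}.\tag{14}$$

*Expansions.* On $[0,T)$ we have $\gamma=\mu+\rho z+\delta$, where $\delta=\hat\theta-\mu+\rho w=O_\prec(1)$. For such $\delta$, Lemmas 1 and 2 show that $\Phi$ and its first two derivatives in $(t,\delta)$ are $O_\prec(1)$, and that $\nabla_\delta^2\Phi=O_\prec(m^{-1/2})$. Consequently
$$f_\gamma(x)-f_{\hat\theta}(x)=\rho\,\nabla f_{\hat\theta}(x)\cdot w+O_\prec(\rho),\qquad J(\gamma)-\hat J=O_\prec(\rho).\tag{15}$$
Put $A=\sigma^{-2}\hat J^\top\hat J$, so that $A\succeq0$ and $|A|\prec1$. Since $\nabla U(\hat\theta)=0$,
$$\nabla U(\gamma)=\rho(z+w)+\sigma^{-2}\hat J^\top\big(f_\gamma(X)-f_{\hat\theta}(X)\big)+\sigma^{-2}\big(J(\gamma)-\hat J\big)^\top\big(f_\gamma(X)-y\big).$$
By (15), this equals $\rho\,(z+w+Aw+e)$ with $|e|\prec1$.

Also $\gamma'=\rho'(z+\xi)$, where $\xi=w+s\dot w$ satisfies $|\xi|\le m^{1/8}$. The likelihood part of $\nabla^2U[z+\xi,z+\xi]$ is a second derivative in $(t,\delta)$ along $(1,\xi)$, so it is $O_\prec(m^{1/4})$. The prior part is $|z+\xi|^2$, and $|z|^2=D(1+o(1))$. Therefore
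$$\kappa=(s')^2\,\frac{1+\chi}{1+s^2},\qquad |\chi|\prec m^{-3/8}.\tag{16}$$

*Energy estimate.* The geodesic equation reduces to $2\rho'w'+\rho w''=-\kappa\rho(Aw+e)$. Using $s''=-\kappa s$ and (16), it becomes
$$(1+s^2)\ddot w+\Big(\frac2s+s-\chi s\Big)\dot w+(1+\chi)(Aw+e)=0 .$$
For $\mathcal E=1+(1+s^2)|\dot w|^2+w^\top Aw$, this gives
$$\dot{\mathcal E}=\Big(2\chi s-\frac4s\Big)|\dot w|^2-2\chi\,\dot w^\top Aw-2(1+\chi)\,\dot w\cdot e\;\le\;\frac{2|\chi|(1+|A|^{1/2})\,\mathcal E+4|e|\sqrt{\mathcal E}}{\sqrt{1+s^2}} .$$
On the range (14), $\int ds/\sqrt{1+s^2}=O(\log D)$. Gronwall's inequality for $\sqrt{\mathcal E}$ gives $\mathcal E\prec1$. One more integration gives $|w|+(1+s)|\dot w|\prec1$.

*Closing the estimate.* By (16),
$$\frac{d}{ds}\log s'=-(1+\chi)\frac{s}{1+s^2},\qquad\text{so}\qquad s'=(1+o(1))\frac{|z|}{\sqrt{1+s^2}} .$$
Thus $\rho'$ stays bounded away from zero on $[0,T)$. Moreover $(s^2)'\le(2+o(1))|z|$, so $\rho\le(\sqrt2+o(1))D^{-1/4}$. All three conditions in (14) hold strictly at $T$, and hence $T=1$. Equation (15), with $|w|\prec1$, now gives $|f_{\gamma(1)}(x)-f_{\hat\theta}(x)|\prec D^{-1/4}$. ∎
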